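\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}

\title{Erlang's formula and the data left unallocated\\ in a network cloud storage game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the peer-to-peer storage game of Fagnani and Franci, selfish units can block each other before all data are stored. Noise eventually removes these deadlocks. We ask how much data is left out until it does. Suppose that every resource has capacity $\beta$ and that some complete allocation uses at most $\rho\le\beta$ places in each. We determine the worst unallocated fraction at an equilibrium, for any reliabilities and aggregation strength. With equal reliabilities and no aggregation, it is exactly Erlang's loss formula $B(\rho,\beta)$. In that case we also analyze the noisy algorithm, with units always on and activating in proportion to their data. As the noise vanishes, the worst expected unallocated fraction, over networks and initial states, stays for an exponentially long time at an explicit generalized Erlang value. This value is a step function of the noise level times the logarithm of the maximum out-degree; we treat all points other than the jumps. For unequal capacities we give an optimal utility.
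\end{abstract}

\noindent\textbf{AMS subject classification.} 91A22, 91A43, 90C27, 60J27

\section{Introduction}

A common way to control a large network is to give each of its units a utility function and let it play a noisy best response. Guarantees for such designs typically describe a double limit, in which time grows first and the noise vanishes afterwards. A designer also needs to know what has been achieved after a moderate time, on a network that may be very large.

The question is especially relevant for the cloud storage model of Fagnani and Franci \cite{FF}, introduced with Grasso in \cite{FFG}. Units back up their data on neighbors that have hard storage limits. A unit may find all its neighbors full, while the owners of the data stored there have no reason to move. Examples of such deadlocks appear in \cite[Example 3]{FFG} and \cite[Example 4]{FF2}. The first main theorem of \cite{FF} shows that any positive noise eventually completes the allocation, if this is possible at all.

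In this paper we ask how much data can be left without a back up in the meantime. Assume that all resources have capacity $\beta$ and that the data could be stored using at most $\rho$ places in each. The classical argument for maximal matchings shows that a deadlock leaves out at most half of the data. We obtain the exact worst case for every choice of the utility parameters. When units care only about congestion, it is
\begin{equation}\label{erlang}
B(\rho,\beta)=\frac{\rho^\beta/\beta!}{\sum_{j=0}^{\beta}\rho^j/j!},
\end{equation}
Erlang's blocking probability for $\beta$ telephone lines offered Poisson traffic $\rho$, although the equilibrium problem involves no randomness. The value is attained even on undirected networks of identical units.

We then consider the algorithm, with units always on and activating in proportion to their data. If the noise is small compared with $1/\log\Delta$, where $\Delta$ bounds the out-degrees, the expected unallocated fraction falls below the equilibrium bound plus $\varepsilon$ after $O(1/\varepsilon)$ activations per data atom, whatever the size of the network. In the pure congestion case we prove matching upper and lower bounds for the worst network and initial state. Let $\gamma$ be the inverse noise and $k_c$ the weight of congestion. Keep $w=\beta\log\Delta/(\gamma k_c)$ fixed, positive and not an integer. As $\gamma\to\infty$, at all times that diverge subexponentially in $\gamma$, the worst unallocated fraction tends to $B_{\lceil w\rceil}(\rho,\beta)$, where
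\begin{equation}\label{Bk}
\frac1{B_k(\rho,\beta)}=\sum_{i\ge0}\frac1{\rho^{i}}\prod_{m=0}^{i-1}(\beta-mk)^+ .
\end{equation}
Here $B_1=B$, and $B_k$ increases with $k$ until it reaches $\rho/(\rho+\beta)$ at $k=\beta$. On this time scale, therefore, additional noise can only raise the worst-case loss.

Selfish load balancing without hard capacities has been studied extensively. Tight bounds on the maximum or total load are obtained from layered networks in \cite{AART,CFKKM,BV}, and recently, for moves of several clients, in \cite{GW}. Least-loaded rules are shown to give near-perfect fractional matchings in \cite{MPX}. The closest result that we know is due to Chandan, Paccagnan and Marden \cite[Lemma 1]{CPM}. For resource allocation games with welfare $\min\{j,\beta\}$ at a resource chosen by $j$ agents, they show that the best utility has price of anarchy $1-\beta^\beta e^{-\beta}/\beta!$. There a resource accepts any number of agents, and the excess still counts as congestion. Under hard capacities the excess is invisible to the other users, so their theorem does not apply. Indeed, the loss $B(\beta,\beta)$ is asymptotically twice theirs. We have not found the exact losses under hard capacities, or the plateaus (\ref{Bk}), in the literature.

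Our upper bounds follow the smoothness method \cite{R}, with prices defined by a recursion as in \cite{CPM}. In the Erlang case these prices are the ones used by Ott and Krishnan \cite{OK} for telephone routing. Our extremal networks adapt the layered constructions cited above. The use of large degrees to slow down a matching dynamics goes back to Sasaki and Hajek \cite{SH}.

The rest of this section fixes the model, and Section \ref{sec:game} recalls the game and the algorithm. Section \ref{sec:eq} computes the worst equilibrium (Theorem \ref{thm:eq}). Section \ref{sec:alg} contains the bound that is independent of the network size (Theorem \ref{thm:upper}) and the description of the plateaus (Theorem \ref{thm:stairs}). Section \ref{sec:unequal} treats unequal capacities, where we find a utility that is optimal among those depending only on the capacity, the occupancy and the user's own stored data (Theorem \ref{thm:design}). We close with some open questions.

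\subsection{The model}

A \emph{network} is a finite directed graph $\mc G=(\mc X,\mc E)$ together with nonnegative integers $\alpha_x,\beta_x$ for $x\in\mc X$. As a user, unit $x$ has $\alpha_x$ data atoms to store among its out-neighbors $N_x$. As a resource, it accepts at most $\beta_x$ atoms. We write $N(D)=\bigcup_{x\in D}N_x$ and assume that $A=\sum_x\alpha_x$ is positive.

A \emph{partial allocation state} is a nonnegative integer matrix $W$, supported on $\mc E$, such that
$$W^x:=\sum_yW_{xy}\le\alpha_x,\qquad W_y:=\sum_xW_{xy}\le\beta_y .$$
We call $W_y$ the \emph{occupancy} of $y$. The resource is \emph{available} if $W_y<\beta_y$ and \emph{full} otherwise. Put
$$u_x(W)=\alpha_x-W^x,\qquad U(W)=\sum_xu_x(W),\qquad \ell(W)=U(W)/A .$$
We call $\ell(W)$ the \emph{loss}. States with zero loss are \emph{allocation states}, and a network is \emph{solvable} if it has one.

Until Section \ref{sec:unequal}, all capacities equal $\beta\ge1$, and $\rho$ is an integer with $1\le\rho\le\beta$. A network is \emph{$\rho$-feasible} if it has an allocation state $R$ with $R_y\le\rho$ for all $y$. We call $R$ a \emph{reference allocation}. By Hall's theorem (see \cite[Theorem 1]{FF}), this is equivalent to
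$$\sum_{x\in D}\alpha_x\le\rho\,|N(D)|\qquad\forall D\subseteq\mc X .$$
Thus $\beta$-feasible means solvable, and a regular undirected graph of positive degree with $\alpha_x=\rho$ for all $x$ is $\rho$-feasible.

\section{The game theoretic set-up and the algorithm}\label{sec:game}

As in \cite{FF}, user $x$ values resource $y$ at
\begin{equation}\label{utility}
f_{xy}(W)=\lambda_y-k_cW_y/\beta_y+k_aW_{xy}.
\end{equation}
The reliability $\lambda_y$ belongs to a fixed finite set $\Lambda$. The constants $k_c>0$ and $k_a\ge0$ weigh congestion and aggregation. The \emph{pure congestion case} is the one with $|\Lambda|=1$ and $k_a=0$.

Let $e_{xy}$ denote the matrix units. A partial allocation state $W$ is an \emph{equilibrium} if the following conditions hold.
\begin{enumerate}
\item[(E1)] If $u_x(W)>0$, every resource in $N_x$ is full.
\item[(E2)] If $W_{xy}>0$ and $z\in N_x$ is available, then $f_{xy}(W)\ge f_{xz}(W-e_{xy}+e_{xz})$.
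\end{enumerate}
The equilibria with zero loss are the Nash equilibria of \cite{FF}. We call the others \emph{deadlocks}.

\subsection{An example}

\begin{example}\label{ex:small}
Consider the pure congestion case with $\beta=2$ and resources $y_1,\dots,y_5$. User $x_1$ has four atoms and is linked to $y_1,y_2$. User $x_2$ has four atoms and is linked to $y_1,\dots,y_4$. User $x_3$ has two atoms and is linked to $y_3,y_4,y_5$. The network is solvable. Now let $x_2$ fill $y_1$ and $y_2$, and let $x_3$ put one atom in each of $y_3$ and $y_4$. The occupancies are $2,2,1,1,0$, and no move is profitable. This is a deadlock with loss $4/10=B(2,2)$.
\end{example}

\subsection{The algorithm}

We study the algorithm of \cite{FF} with all units on. Unit $x$ activates according to a Poisson clock of rate $\alpha_x$, so that time counts activations per atom. When $x$ activates in state $W$, it takes two steps.
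\begin{enumerate}
\item With probability $P^{\rm all}_x(W)$ it picks an unallocated atom, and we set $V=W$. Otherwise it removes a uniformly chosen allocated atom from its resource $y$, and we set $V=W-e_{xy}$.
\item It places the atom in a resource $z\in N_x$ that is available under $V$, chosen with probability proportional to $\exp(\gamma f_{xz}(V+e_{xz}))$. If there is none, the atom stays unallocated.
\end{enumerate}
A removed atom can always return to its resource, so $U(W(t))$ never increases. We assume that $P^{\rm all}_x(W)=0$ if $u_x(W)=0$, and that
\begin{equation}\label{pall}
P^{\rm all}_x(W)\ge u_x(W)/\alpha_x .
\end{equation}
This covers the rule that picks one of the atoms of $x$ uniformly. It also covers the rule simulated in \cite{FF}, where $P_x^{\rm all}=1$ until $x$ has finished. The parameter $\gamma>0$ is constant in time, and $\gamma=\infty$ denotes exact best response.

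\section{Analysis of the equilibria}\label{sec:eq}

The deadlock in Example \ref{ex:small} consists of layers of decreasing occupancy, each of which stores data that could have gone to the next. We now describe all sequences of layers that the utility allows. We include a tolerance $\tau\ge0$, which will later account for noise.

A \emph{rung} is a pair $s=(\lambda,j)\in\Lambda\times\{0,\dots,\beta\}$. We write $(\lambda,j)\to(\lambda',j')$ if $j\ge1$ and either $j'=\beta$ or
\begin{equation}\label{step}
\lambda-\frac{k_cj}{\beta}+k_aj\ \ge\ \lambda'-\frac{k_c(j'+1)}{\beta}+k_a-\tau .
\end{equation}
For $j\ge1$ we always have $(\lambda,j)\to(\lambda,j)$ and $(\lambda,j)\to(\lambda,j-1)$. A \emph{chain} is a sequence $(\lambda_0,j_0)\to\dots\to(\lambda_T,j_T)$ with $T\ge 0$ and $j_T=0$. Its \emph{weight} is
\begin{equation}\label{weight}
1+\frac{j_0}{\rho}+\frac{j_0j_1}{\rho^2}+\dots+\frac{j_0\cdots j_{T-1}}{\rho^T}.
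\end{equation}
A \emph{$\tau$-ladder} is a chain with $j_0=\beta$. Let $L_\tau$ be the reciprocal of the infimum of the weights of the $\tau$-ladders. Since there are finitely many rungs, $L_\tau=L_0$ for all sufficiently small $\tau$.

\begin{lemma}\label{lem:prices}
Fix $\tau\ge0$. There are a positive function $g$ on the rungs and a function $c$, with values in $[0,1]$, such that
\begin{enumerate}
\item[(a)] $g(\lambda,\beta)\ge1$ for all $\lambda\in\Lambda$;
\item[(b)] $c(s)\le g(s')$ whenever $s\to s'$;
\item[(c)] $r\,g(s)-j\,c(s)\le rL_\tau$ for every rung $s=(\lambda,j)$ and every $r\in[0,\rho]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H(s)\in[1,\infty)$ be the infimum of the weights of the chains starting at $s$. Then $\min_\lambda H(\lambda,\beta)=1/L_\tau$, and
$$H(\lambda,0)=1,\qquad H(s)=1+\frac j\rho\min_{s\to s'}H(s')\quad\text{for }s=(\lambda,j),\ j\ge1 .$$
Put $g=L_\tau H$. Put $c(s)=\min_{s\to s'}g(s')$ for $j\ge1$, and $c(\lambda,0)=0$. Properties (a) and (b) are immediate. Every rung with $j\ge1$ points to every $(\lambda',\beta)$, so $c\le1$. The recursion reads $\rho(g(s)-L_\tau)=j\,c(s)$. As $g\ge L_\tau$, this implies (c).
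\end{proof}

Given a $\rho$-feasible network, fix a reference allocation $R$. For a state $W$, write $s_y=(\lambda_y,W_y)$ and define
\begin{equation}\label{Gamma}
\Gamma_x(W)=\sum_yR_{xy}\,g(s_y)-\sum_yW_{xy}\,c(s_y)-u_x(W).
\end{equation}
Summing over $x$ and applying (c) with $r=R_y$, we obtain, for every state $W$,
\begin{equation}\label{key}
\sum_x\Gamma_x(W)=\sum_y\big[R_y\,g(s_y)-W_y\,c(s_y)\big]-U(W)\le L_\tau A-U(W).
\end{equation}

\begin{theorem}\label{thm:eq}
The supremum of $\ell(W)$, over all $\rho$-feasible networks with capacities $\beta$ and reliabilities in $\Lambda$ and over all their equilibria $W$, equals $L_0$. It is attained whenever there is a $0$-ladder of minimum weight.
\end{theorem}
\begin{proof}
Take $\tau=0$ and let $W$ be an equilibrium. Fix $x$ with $\alpha_x>0$ and put $m=\min_{z\in N_x}g(s_z)$.

If $W_{xy}>0$, then $s_y\to s_z$ for every $z\in N_x$. This is automatic if $z$ is full or $z=y$. Otherwise it follows from (E2), because $W_{xy}\le W_y$ and $W_{xz}\ge0$. Hence $c(s_y)\le m$ by (b). If $u_x(W)>0$, then $m\ge1$ by (E1) and (a). Therefore
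$$\Gamma_x(W)\ge\alpha_xm-W^xm-u_x(W)m=0,$$
and (\ref{key}) gives $\ell(W)\le L_0$.

Conversely, take a $0$-ladder $(\lambda_i,j_i)_{i=0}^T$. Let $n_0$ be a positive multiple of $\rho^T$ and put
\begin{equation}\label{sizes}
n_{i+1}=j_in_i/\rho\qquad(0\le i<T).
\end{equation}
Let $Y_0,\dots,Y_T$ be disjoint sets of units with no data of their own, where $Y_i$ has $n_i$ elements of reliability $\lambda_i$. For $i<T$ and $y\in Y_i$, add a user with $j_i$ atoms, linked to $y$ and to all of $Y_{i+1}$. Add one more user with $\rho n_0$ atoms, linked to all of $Y_0$. No link enters a user.

The users attached to $Y_i$ own $\rho n_{i+1}$ atoms in total, and these fit in $Y_{i+1}$ with occupancy $\rho$. The atoms of the last user fit in $Y_0$ in the same way. Thus the network is $\rho$-feasible and $A=\rho\sum_in_i$.

Let the user attached to $y$ store all its atoms in $y$, and let the last user store nothing. Then (E1) holds because $j_0=\beta$, and (E2) is exactly (\ref{step}). The loss is $n_0/\sum_in_i$, which is the reciprocal of the weight of the ladder.
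\end{proof}

The optimal ladder is explicit when the terms of the utility are considered separately.

\begin{corollary}\label{cor:forms}
In each of the following cases there is a ladder of minimum weight.
\begin{enumerate}
\item[(i)] In the pure congestion case, $L_\tau=B_k(\rho,\beta)$ with $k=1+\lfloor\beta\tau/k_c\rfloor$. In particular, $L_0=B(\rho,\beta)$.
\item[(ii)] If $k_a=0$ and $d=\lfloor\beta(\max\Lambda-\min\Lambda)/k_c\rfloor$, then
$$\frac1{L_0}=1+\frac{\beta}{\rho\,B(\rho,(\beta-1-d)^+)}.$$
\item[(iii)] If $|\Lambda|=1$ and $q=(1-\beta k_a/k_c)^+$, then $1/L_0$ is the weight (\ref{weight}) of the sequence $j_0=\beta$, $j_{i+1}=\lceil q(j_i-1)\rceil$, stopped at its first zero.
\end{enumerate}
\end{corollary}
\begin{proof}
Extend the occupancies of a ladder by zeros. The weight is nondecreasing in each $j_i$, so it suffices to find a ladder whose occupancies are smallest in every position.

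In case (i), the relation $\to$ says that $j'\ge j-k$. The smallest ladder is $j_i=(\beta-ik)^+$.

In case (ii), suppose that $j_i<\beta$, and let $m<i$ be the last index with $j_m=\beta$. Summing (\ref{step}) from $m$ to $i$ gives $j_i\ge\beta-(i-m)-\beta(\lambda_m-\lambda_i)/k_c$. Hence $j_i\ge(\beta-i-d)^+$ for all $i\ge1$. Equality is achieved with $\lambda_0=\max\Lambda$ and $\lambda_i=\min\Lambda$ for $i\ge1$.

In case (iii), the relation says that $j'\ge q(j-1)$. The right side is nondecreasing in $j$, so the stated sequence is the smallest.
\end{proof}

\medskip\noindent
{\bf Remark (Size of the atoms):} Dividing the data into smaller atoms increases $\rho$ and $\beta$ together. Take $\rho=\beta$, so that only solvability is assumed. Expanding $(1+v)^\beta$ and using $\log(1+v)\ge v-v^2/2$, we get
\begin{equation}\label{sqrt}
\frac1{B(\beta,\beta)}=\beta\int_0^\infty e^{-\beta v}(1+v)^\beta\,dv\ge\sqrt{\frac{\pi\beta}2}.
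\end{equation}
For fixed $k$, a Riemann sum in (\ref{Bk}) gives $B_k(\beta,\beta)\sim\sqrt{2k/(\pi\beta)}$. So in the pure congestion case small atoms make the loss small.

This fails with aggregation. In case (iii), let $\beta\to\infty$ with $q<1$ fixed. Then $j_i/\beta\to q^i$, and $j_i/\beta\le(1+q)/2$ for $i\ge1$ and $\beta\ge2$. By dominated convergence,
$$L_0\longrightarrow\frac1{2+q+q^3+q^6+q^{10}+\cdots}>0 .$$
For every $\rho$ and $\beta$, once $k_a\ge k_c/\beta$ the loss equals the largest possible value $\rho/(\rho+\beta)$.

\begin{example}
Several simulations in \cite{FF} use $27$ atoms per unit, $\beta=30$, $k_c=1$ and equal reliabilities. For $\rho=27$, Corollary \ref{cor:forms}(iii) gives the following worst cases over all $\rho$-feasible networks.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$k_a$ & $0$ & $0.003$ & $0.03$ & $0.1$\\
\hline
$L_0$ & $0.082$ & $0.161$ & $0.447$ & $0.474$\\
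\hline
\end{tabular}
\end{center}
\end{example}

The networks in Theorem \ref{thm:eq} separate users from resources. One might hope that true peers, with equal needs and reciprocal links, do better. In the pure congestion case they do not.

\begin{proposition}\label{prop:undirected}
In the pure congestion case there is an undirected $\rho$-feasible network, with $\alpha_x=\rho$ and $\beta_x=\beta$ for all $x$, that has a deadlock of loss $B(\rho,\beta)$. This deadlock can be reached from the empty state by best-response allocation moves.
\end{proposition}
\begin{proof}
Let $I$ be the disjoint union of sets $I_0,\dots,I_\beta$ with $|I_j|=\beta!\,\rho^j/j!$. Write $r(v)=j$ for $v\in I_j$. Since $\rho|I_{j-1}|=j|I_j|$, there is a nonnegative integer matrix $M$ on $I\times I$ such that $M_{vz}>0$ only if $r(z)=r(v)+1$, row $v$ sums to $\rho$ if $r(v)<\beta$, and column $z$ sums to $r(z)$.

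Let $\mc X=I\times I\times\{0,1\}$. Join $(v,p,i)$ and $(v',p',1-i)$ when
$$r(p')\ge r(v)\qquad\text{and}\qquad r(p)\ge r(v').$$
This relation is symmetric. It contains the perfect matching that pairs $(v,p,i)$ with $(p,v,1-i)$, so the network is $\rho$-feasible.

Let $(v,p,i)$ store $M_{vz}$ atoms in $(p,z,1-i)$, which is a neighbor whenever $M_{vz}>0$. Then $(p,z,1-i)$ has occupancy $r(z)$. Consequently, all neighbors of $(v,p,i)$ have occupancy at least $r(v)$. If $r(v)<\beta$, this unit has stored all its atoms in resources of occupancy $r(v)+1$, so (E2) holds. If $r(v)=\beta$, it has stored nothing and its neighbors are full. The state is a deadlock of loss $|I_\beta|/|I|=B(\rho,\beta)$.

To reach it, proceed in rounds $j=1,\dots,\beta$. In round $j$, every resource of final occupancy at least $j$ receives one of its atoms. All neighbors of the owner of that atom have final occupancy at least $j-1$, and hence current occupancy at least $j-1$. The move is therefore a best response.
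\end{proof}

\section{Analysis of the algorithm}\label{sec:alg}

We show two things. First, the algorithm reaches the bound $L_\tau$ quickly, whether or not it is near an equilibrium. Second, in the pure congestion case it can remain at that bound for a very long time.

For the first statement we replace the potential of the game by a function built from the prices of Lemma \ref{lem:prices}.

\begin{theorem}\label{thm:upper}
Consider a $\rho$-feasible network with capacities $\beta$, reliabilities in $\Lambda$ and out-degrees at most $\Delta$. For the algorithm of Section \ref{sec:game}, every initial state, every $\tau\ge0$ and every $t>0$,
$$\E\,\ell(W(t))\le L_\tau+\Delta e^{-\gamma\tau}+\frac1t .$$
If $\gamma=\infty$, then $\E\,\ell(W(t))\le L_0+1/t$, however ties are broken.
\end{theorem}
\begin{proof}
Put $\varepsilon=\Delta e^{-\gamma\tau}$. If $\gamma=\infty$, put $\tau=\varepsilon=0$. Define
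$$\Phi(W)=U(W)+\sum_y\sum_{j=1}^{W_y}c(\lambda_y,j),$$
so that $0\le\Phi\le A$. When $x$ activates in state $W$, the change in $\Phi$ is an entry price minus an exit price. The exit price is $1$ for an unallocated atom and $c(s_y)$ for an atom removed from $y$. The entry price is $c(\lambda_z,V_z+1)$ if the atom is placed in $z$, and $1$ if it stays unallocated. Throughout, $s_y=(\lambda_y,W_y)$ refers to the state before the activation.

Since $c\le1$, the expected exit price is nondecreasing in $P_x^{\rm all}(W)$. By (\ref{pall}), it is at least
$$\frac1{\alpha_x}\Big(u_x(W)+\sum_yW_{xy}\,c(s_y)\Big).$$

Let $y^*$ minimize $g(s_y)$ over $N_x$, and put $m=g(s_{y^*})$. We claim that the expected entry price is at most $m+\varepsilon$. If $y^*$ is full under $W$, this follows from $m\ge1$. Otherwise $y^*$ is available under $V$, and $V_{y^*}\le W_{y^*}$ gives
$$f_{xy^*}(V+e_{xy^*})\ge\lambda_{y^*}-k_c(W_{y^*}+1)/\beta+k_a .$$
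With probability at least $1-\varepsilon$, the chosen resource $z$ has utility at least $f_{xy^*}(V+e_{xy^*})-\tau$. Its utility is at most $\lambda_z-k_cj/\beta+k_aj$, where $j=V_z+1$. On this event $(\lambda_z,j)\to s_{y^*}$, and the entry price is at most $m$ by (b). On the complementary event it is at most $1$. This proves the claim.

Unit $x$ activates at rate $\alpha_x$, and $\alpha_xm\le\sum_yR_{xy}g(s_y)$. Its contribution to the drift of $\Phi$ is thus at most $\Gamma_x(W)+\alpha_x\varepsilon$. By (\ref{key}) and Dynkin's formula,
$$-A\le\E\,\Phi(W(t))-\Phi(W(0))\le(L_\tau+\varepsilon)At-\int_0^t\E\,U(W(v))\,dv .$$
Since $U$ never increases, the integral is at least $t\,\E\,U(W(t))$. Dividing by $At$ completes the proof.
\end{proof}

Choose $\tau>0$ with $L_\tau=L_0$. Then the expected loss is at most $L_0+2\varepsilon$ as soon as $t\ge1/\varepsilon$ and $\gamma\ge\tau^{-1}\log(\Delta/\varepsilon)$. The number of units plays no role.

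\medskip
For the rest of this section we work in the pure congestion case and put
$$\eta=\gamma k_c/\beta .$$
An available resource $z$ then has Gibbs weight proportional to $e^{-\eta(V_z+1)}$. Theorem \ref{thm:eq} does not by itself give a lower bound for the algorithm. Its deadlocks rely on ties, which the algorithm breaks at random, and a $\tau$-ladder with $k\ge2$ even admits profitable moves. We therefore modify the network so that the sheer number of available resources holds the atoms in their layer.

Fix $1\le k\le\beta$. Let $j_i=(\beta-ik)^+$ and $T=\lceil\beta/k\rceil$, and take layers $Y_0,\dots,Y_T$ with the sizes (\ref{sizes}). All users now have a single atom.
\begin{itemize}
\item For $0\le i<T$ there are $j_in_i=\rho n_{i+1}$ users of \emph{level $i$}. Each is linked to all of $Y_i$ and to one resource of $Y_{i+1}$, called its \emph{exit}.
\item There are $\rho n_0$ \emph{waiting} users. Each is linked only to one resource of $Y_0$, also called its exit.
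\end{itemize}
We assign the exits so that each resource is the exit of exactly $\rho$ users. Sending every atom to its exit is then a reference allocation. We have $A=\rho\sum_in_i$, and all out-degrees are at most $A$. By varying $n_0$, we can make $A$ any positive multiple of a constant $A_0=A_0(\rho,\beta,k)$.

Initially the users of level $i$ occupy $Y_i$, with $j_i$ atoms in each resource, and the waiting users are unallocated. The initial loss is $B_k(\rho,\beta)$.

\begin{lemma}\label{lem:plateau}
For this network and initial state, every integer $h\ge1$ and every $t\ge0$,
$$\E\,\ell(W(t))\ge B_k(\rho,\beta)-\frac{Th}A-t\left[\frac{T(\rho+\beta)h}A+\frac{Ae^{-\eta}+e^{(k-1)\eta}}h+Ae^{-k\eta}\right].$$
\end{lemma}
\begin{proof}
For $y\in Y_i$ put $a_y=W_y-j_i$. Call $y$ \emph{short} if $a_y<0$, and let $S_i$ be the number of short resources in $Y_i$. No resource of $Y_T$ is ever short. Define
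$$F(W)=\sum_ya_y^++\sum_{i<T}(h-S_i)^+ .$$
Initially $F=Th$. The number of allocated waiting atoms is $\sum_ya_y\le F$. It therefore suffices to show that $F$ increases by at most $1$ at a time, at a rate no larger than $A$ times the bracket in the statement.

Consider the two steps of an activation separately.
\begin{itemize}
\item Removing an atom from $y\in Y_i$ lowers $F$ by $1$ if $a_y>0$, or if $a_y=0$ and $S_i<h$. Otherwise it leaves $F$ unchanged.
\item Inserting an atom in $z\in Y_i$ raises $F$ by $1$ if $a_z\ge0$, or if $a_z=-1$ and $S_i\le h$, these quantities being evaluated after the removal. Otherwise it leaves $F$ unchanged.
\end{itemize}
So $F$ increases only if the removal, if there is one, leaves it unchanged and the insertion raises it. In particular the atom must change its position. We claim that one of the following cases then occurs, with all quantities evaluated before the activation.
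\begin{enumerate}
\item The destination is the exit of the user, it is short, and its layer has at most $h$ short resources.
\item A user of level $i$ leaves a short resource of $Y_i$, and $S_i\le h$.
\item A user of level $i$ leaves a resource of $Y_i$, $S_i\ge h$, and the destination is not short.
\item A user of level $i$ leaves its exit $y$, with $a_y\le0$, for some $z\in Y_i$ with $a_z\ge-1$.
\end{enumerate}
Indeed, a waiting user can only enter a short resource, because $j_0=\beta$. This gives case 1. A user leaving its exit gives case 4. There remains a user of level $i$ leaving some $y\in Y_i$. Outside case 2, either $a_y=0$ and $S_i\ge h$, or $a_y<0$ and $S_i>h$. In both situations $Y_i$ has more than $h$ short resources after the removal. Entering a short resource of $Y_i$ then does not raise $F$, which leaves cases 1 and 3.

Every user activates at rate $1$. In any state, at most $T\rho h$ users can give case 1, and at most $T\beta h$ can give case 2.

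In case 3, divide all Gibbs weights by $e^{-\eta j_i}$. There are at least $h$ short resources in $Y_i$, each available and of weight at least $1$. A destination in $Y_i$ that is not short has weight at most $e^{-\eta}$. An exit that is not short has weight at most $e^{(k-1)\eta}$, because $j_{i+1}\ge j_i-k$. Hence an activation gives case 3 with probability at most $(Ae^{-\eta}+e^{(k-1)\eta})/h$.

In case 4 we have $1\le W_y\le j_{i+1}$, so $j_{i+1}=j_i-k$. Returning to $y$ has weight at least $e^{-\eta(j_i-k)}$, whereas each of the destinations in question has weight at most $e^{-\eta j_i}$. Hence an activation gives case 4 with probability at most $Ae^{-k\eta}$.

There are $A$ users, so the four rates add up to at most the required bound.
\end{proof}

Let $\bar\ell(t;\gamma,\Delta)$ be the supremum of $\E\,\ell(W(t))$ over all $\rho$-feasible networks with capacities $\beta$ and out-degrees at most $\Delta$, and over all initial partial allocation states. We can now prove the main result on the algorithm.

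\begin{theorem}\label{thm:stairs}
Consider the algorithm of Section \ref{sec:game} in the pure congestion case. Suppose that $w=(\log\Delta)/\eta$ is positive and not an integer. Let $k=\lceil w\rceil$, and let $\delta$ be the distance from $w$ to the nearest integer. There is a constant $C$, depending only on $\rho$ and $\beta$, such that for all $t>0$,
$$B_k(\rho,\beta)-C(1+t)e^{-\delta\eta/2}\ \le\ \bar\ell(t;\gamma,\Delta)\ \le\ B_k(\rho,\beta)+\frac1t+e^{-\delta\eta}.$$
In particular, if $w$ is fixed, $\gamma\to\infty$, $t\to\infty$ and $t\le e^{\delta\eta/4}$, then $\bar\ell(t;\gamma,\Delta)\to B_{\lceil w\rceil}(\rho,\beta)$.
\end{theorem}
\begin{proof}
For the upper bound, let $\tau$ increase to $kk_c/\beta$ in Theorem \ref{thm:upper}. By Corollary \ref{cor:forms}(i), eventually $L_\tau=B_k(\rho,\beta)$. The error term tends to $\Delta e^{-k\eta}\le e^{-\delta\eta}$.

For the lower bound we may replace $k$ by $\min\{k,\beta\}$. This leaves $B_k$ unchanged and preserves the inequality $\Delta\ge e^{(k-1+\delta)\eta}$. Put $\varepsilon=e^{-\delta\eta/2}$. If $e^{\delta\eta}<A_0$, the bound is trivial for $C\ge\sqrt{A_0}$. Otherwise, let $A$ be the largest multiple of $A_0$ not exceeding $e^{(k-1+\delta)\eta}$. Then
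$$\tfrac12e^{(k-1+\delta)\eta}\le A\le\Delta ,$$
so the network of Lemma \ref{lem:plateau} is admissible. Take $h=\lceil\varepsilon A\rceil$. Since $\varepsilon A\ge1/2$, we have $h\le3\varepsilon A$. Using $\delta\le1/2$, we also get
$$\frac{Ae^{-\eta}+e^{(k-1)\eta}}h\le\frac{e^{-\eta}+2e^{-\delta\eta}}\varepsilon\le3\varepsilon,
\qquad Ae^{-k\eta}\le e^{-(1-\delta)\eta}\le\varepsilon .$$
The lemma now yields
$$\E\,\ell(W(t))\ge B_k(\rho,\beta)-3T\varepsilon-t\big(3T(\rho+\beta)+4\big)\varepsilon .$$
As $T\le\beta$ and $k$ takes finitely many values, $C$ can be chosen to depend only on $\rho$ and $\beta$.
\end{proof}

\medskip\noindent
{\bf Remark (Order of the limits):} Consider exact best response with uniformly broken ties, and place no bound on the degrees. In Lemma \ref{lem:plateau} take $k=1$ and $h=\lceil\sqrt A\rceil$, and let first $\gamma$ and then $A$ tend to infinity. Together with Theorem \ref{thm:upper}, this gives
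$$B(\rho,\beta)\le\bar\ell(t;\infty,\infty)\le B(\rho,\beta)+\frac1t\qquad\forall t>0 .$$
On a fixed solvable network with $\gamma<\infty$, the loss tends to $0$ almost surely by \cite{FF}. Erlang's formula is what remains when the limit in time is taken last.

\section{Unequal capacities}\label{sec:unequal}

We now allow arbitrary capacities and assume only solvability. Links into units of capacity zero are useless, so we delete them, and sums over $y$ run over the units of positive capacity. In view of (\ref{sqrt}), one may hope that each resource is responsible for $O(\sqrt{\beta_y})$ unallocated atoms. The utility (\ref{utility}) does not achieve this.

\begin{example}\label{ex:unequal}
Take equal reliabilities, $k_a=0$ and an integer $b\ge2$. There are a resource $y$ of capacity $b^2$, a set $Y$ of $b$ resources of capacity $b$, and a resource $z$ of capacity $b^2(b-1)$. Four users, of capacity zero, are placed as follows.
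\begin{center}
\begin{tabular}{|c|c|l|}
\hline
atoms & neighbors & stored\\
\hline
$b^2$ & $y$ & nowhere\\
$b^2$ & $y$ and $Y$ & in $y$\\
$b(b-1)$ & $Y$ and $z$ & $b-1$ in each resource of $Y$\\
$b(b-1)^2$ & $z$ & in $z$\\
\hline
\end{tabular}
\end{center}
The network is solvable: send the four users to $y$, $Y$, $z$ and $z$. In the state shown, $y$ is full and every other resource is filled to the fraction $1-1/b$, so (E1) and (E2) hold. This deadlock leaves out $b^2$ atoms, whereas the square roots of the capacities sum to at most $3b^{3/2}$.
\end{example}

The remedy is to use the prices of Lemma \ref{lem:prices} as the utility. Define
\begin{equation}\label{design}
g_y(j)=\frac{B(\beta_y,\beta_y)}{B(\beta_y,j)}\quad(0\le j\le\beta_y),\qquad f^*_{xy}(W)=-g_y(W_y-1)\quad (W_y\ge1).
\end{equation}
Each resource can compute this from its own capacity and occupancy.

\begin{theorem}\label{thm:design}
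Let $K=\sum_y\beta_yB(\beta_y,\beta_y)$, so that $K\le\sum_y\sqrt{2\beta_y/\pi}$ by (\ref{sqrt}).
\begin{enumerate}
\item[(i)] On a solvable network with the utility $f^*$, every equilibrium has $U(W)\le K$. If the out-degrees are at most $\Delta$, the algorithm of Section \ref{sec:game} run with $f^*$ satisfies, from every initial state,
$$\E\,U(W(t))\le K+A\left(\frac1t+\frac{\log\Delta}\gamma\right).$$
\item[(ii)] Take any utility of the form $\varphi(\beta_y,W_y,W_{xy})$ and any finite list of positive capacities. There is a solvable network, whose positive capacities consist of several copies of this list, that has an equilibrium with $U(W)=K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) From (\ref{erlang}) we have $1/B(\rho,j)=1+j/(\rho B(\rho,j-1))$. By induction $g_y$ is increasing, and $g_y(\beta_y)=1$. With $c_y(j)=g_y(j-1)$ and $c_y(0)=0$, the recursion becomes
$$\beta_y\,g_y(j)-j\,c_y(j)=\beta_yB(\beta_y,\beta_y).$$
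Let $R$ be any allocation state, and define $\Gamma_x$ by (\ref{Gamma}) with $g_y(W_y)$ and $c_y(W_y)$ in place of $g(s_y)$ and $c(s_y)$. Since $R_y\le\beta_y$, we have $\sum_x\Gamma_x\le K-U$.

Suppose that $W$ is an equilibrium, $W_{xy}>0$ and $z\in N_x$. Then $c_y(W_y)\le g_z(W_z)$. This follows from monotonicity if $z=y$, from $g_z(\beta_z)=1$ if $z$ is full, and from (E2) otherwise. As in Theorem \ref{thm:eq}, we obtain $\Gamma_x\ge0$ and hence $U\le K$.

For the algorithm, repeat the proof of Theorem \ref{thm:upper} with the prices $c_y$. Only the estimate of the entry price changes. Let $y^*$ minimize $g_y(W_y)$ over $N_x$, with minimum $m$. If $y^*$ is full, the entry price is at most $1=m$. Otherwise $y^*$ is an option with entry price $g_{y^*}(V_{y^*})\le m$. The entry price is now minus the utility. A Gibbs distribution on at most $\Delta$ points has entropy at most $\log\Delta$, so its expected utility is within $(\log\Delta)/\gamma$ of the maximum. The expected entry price is therefore at most $m+(\log\Delta)/\gamma$, and the rest of the proof is unchanged.

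(ii) For a capacity $b$, take the network of Lemma \ref{lem:plateau} with $\rho=\beta=b$ and $k=1$, in its initial state. Give the users capacity zero, and keep only the links from each user to its current resource and to its exit. The network is still solvable, and (E1) holds. A user of level $i$ has utility $\varphi(b,j_i,1)$ and would have the same utility after moving to its exit, so (E2) holds too. The number of unallocated atoms is $bB(b,b)$ times the number of resources. A disjoint union of such networks, with suitable multiplicities, realizes the given list.
\end{proof}

\section{Conclusions}

We have measured how much data the hard storage constraints can leave without a back up. For equal capacities, the worst equilibrium is determined by a one-dimensional ladder problem, whose solution is Erlang's formula in the pure congestion case. In that case the same ladders give the exact level at which the noisy algorithm can stall. For unequal capacities, the associated prices provide an optimal utility.

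Three questions remain. First, the lower bound in Theorem \ref{thm:stairs} starts from an unfavorable partial allocation. The upper bound also covers the empty initial state, but we do not know the exact worst case from that state. Second, we have not determined the plateau at integer values of $w$, or when noise acts together with aggregation or unequal reliabilities. Third, our bounds for the algorithm assume that units are always on, and it would be useful to extend them to units that disconnect.

\end{document}
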